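# External Controls of Arbitrary Bias Can Increase Expected Power in Normal-Outcome Trials with Three or More Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

External control data can enter the analysis of a randomized trial without inflating the type I error rate, but existing procedures may lose power when these data are biased. We show that, for expected power, this risk can be removed. We work in a normal linear model with known variance and treatment–covariate interactions. Power is averaged over a prior on the treatment effects, with the control regression and the distribution of the external data held fixed.

With three or more subgroups and a centered normal prior whose covariance is proportional to that of the estimated effects, we give a closed-form level-$\alpha$ test. It has strictly larger expected power than the trial-only Wald test, at every sample size and for every distribution of the external data. For general priors with finite moments, the best test based on the randomized contrasts cannot be improved in this way if the support of the prior has affine dimension at most two. It can be improved in dimension four or more, and in dimension three under a mild condition. For independent nondegenerate subgroup effects, the improvement is therefore possible if and only if there are at least three subgroups.

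As the number of subgroups grows, in trials adequately powered on their own, a version of our test attains the limiting expected power of the optimal conditional test that knows the variance of a centered normal bias. A permutation version has level $\alpha$ for arbitrary outcomes and, under moment conditions, keeps the power guarantee in large samples.

## 1 Introduction

A randomized clinical trial (RCT) that looks for treatment effects in several biomarker subgroups often has few patients in each of them. Earlier trials and health records describe many more patients who received the control therapy. These external data (ED) may differ from the trial's controls in ways that no recorded covariate explains. Investigators who use them face two risks: too many false positive results, and less power than they would have had without the ED.

Ren et al. (2025) removed the first risk with an ED augmented permutation test (ED-PT); see also Zhu et al. (2025). The ED determine the test statistic, while randomization alone determines the level. The ED-PT maximizes Bayesian expected power (BEP) under a working model that links the trial to the ED. The second risk remains when that link fails. In one of their glioblastoma scenarios, the ED-PT was the most powerful procedure with concordant ED but fell behind a trial-only test with health records. They concluded that the external source must be chosen with care.

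There are good reasons to regard this risk as unavoidable. Kopp-Schneider et al. (2020) showed that borrowing cannot increase power at a fixed level when a uniformly most powerful test exists. Such a test generally does not exist with several subgroups (Sauer et al., 2026), but tests guided by outside information then gain when it is accurate and lose when it is not (Hoff, 2022). Yi et al. (2023), Kimura and Tamano (2026) and Cui et al. (2026) obtain guarantees by assuming a bound on the bias.

We ask whether a test can have level $\alpha$ and larger BEP than the trial-only test **for every distribution of the ED**. In the normal linear model the answer depends on the number of directions in which the treatment effect is uncertain. It is negative for one or two directions and, apart from an exceptional class of three-dimensional priors, positive for three or more. For normal priors proportional to the sampling covariance, the improved test simply compares the Wald $p$-value with a data-dependent threshold. The gain does not come from covariate adjustment, since it is present in a saturated model.

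This is a Stein phenomenon (Stein, 1956). Shrinkage toward a possibly biased source is known to reduce squared estimation error (Green and Strawderman, 1991; Rosenman et al., 2023). For testing, the closest antecedents concern location nuisance parameters. Lehmann and Stein (1953) proved admissibility of best invariant tests in one dimension, and Portnoy and Stein (1971) showed that it can fail in three. Our general result adapts the methods of Blyth (1951) and Brown (1966), and uses recentering with exact calibration as in Tseng and Brown (1997). Our explicit statistic uses the harmonic function of Stein (1981) and is related to Faith's confidence sets, reviewed by Casella and Hwang (2012). To our knowledge, no earlier test with external controls improves expected power under all biases, and no criterion for the existence of such a test has been given.

## 2 Method

### 2.1 Notation

Patient $i$ in the RCT has covariates $X_i\in\mathbb R^K$, treatment $A_i\in\{0,1\}$ and outcome

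$$
Y_i\mid X_i,A_i\ \overset{ind}{\sim}\ N(\beta^\top X_i+A_i\gamma^\top X_i,\,1).\tag{1}
$$

The leading example takes $X_i$ to be the indicators of $K$ subgroups. We test $\gamma=0$. We condition on covariates and assignments, and assume that $G_a=\sum_{i:A_i=a}X_iX_i^\top$ is invertible for $a=0,1$.

The ED are independent of the trial and have an arbitrary distribution $p_E$ that does not depend on $\gamma$. Let $\hat\beta_E\in\mathbb R^K$ be any estimate of $\beta$ computed from them. Nothing is assumed about its accuracy.

Write $\hat\beta_0$ and $\hat\beta_1$ for the least squares estimates in the two arms, and $\hat\beta$ for the estimate that pools the arms and ignores treatment. With $V=G_0^{-1}+G_1^{-1}$, define

$$
\theta=V^{-1/2}\gamma,\qquad Z=V^{-1/2}(\hat\beta_1-\hat\beta_0),\qquad S=V^{1/2}G_0(\hat\beta-\hat\beta_E).
$$

The vector $Z$ contains the standardized randomized contrasts, and $S$ compares the pooled trial with the ED. The estimate $\hat\beta=(G_0+G_1)^{-1}(G_0\hat\beta_0+G_1\hat\beta_1)$ is uncorrelated with $Z$, and $VG_0=G_1^{-1}(G_0+G_1)$. Hence

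$$
Z=\theta+\xi,\qquad S=\theta+B,\qquad \xi\sim N(0,I_K)\text{ independent of }B.\tag{2}
$$

Here $B$ is the bias term $V^{1/2}G_0(\beta-\hat\beta_E)$ plus nondegenerate normal noise. Its distribution is unknown but does not depend on $\theta$. We use $\varphi$ for standard normal densities, $\Phi$ for the normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

*Expected power.* For a prior $\pi$ on $\theta$, the BEP of a test $\phi$ is

$$
\mathrm{BEP}(\phi;\beta,p_E)=\int\mathbb E_{\theta,\beta,p_E}(\phi)\,\pi(d\theta).
$$

Ren et al. (2025) also average over $\beta$ using their working model. We hold $(\beta,p_E)$ fixed, so that no model for the bias enters the criterion.

*The trial-only test.* By the Neyman–Pearson lemma, the level-$\alpha$ test based on $Z$ with largest BEP is

$$
\phi_0=\mathbb I\{m(Z)>c\},\qquad m(z)=\int e^{\theta^\top z-\|\theta\|^2/2}\,\pi(d\theta),\qquad \Pr\{m(\xi)>c\}=\alpha .
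$$

Its BEP does not depend on $(\beta,p_E)$. We say that $\phi$ **strictly dominates** $\phi_0$ if

$$
\mathbb E_{0,\beta,p_E}(\phi)\le\alpha\quad\text{and}\quad \mathrm{BEP}(\phi;\beta,p_E)>\mathrm{BEP}(\phi_0)\qquad\text{for every }(\beta,p_E).
$$

### 2.2 A Test that Gains Expected Power under Every Bias

Let $K\ge3$ and $\pi=N(0,gI_K)$ with $g>0$; equivalently, $\gamma\sim N(0,gV)$. Let $f$ and $F$ be the density and distribution function of $\chi^2_K$, and set $t=F^{-1}(1-\alpha)$. Then $\phi_0$ is the Wald test $\mathbb I(\|Z\|^2>t)$, with $p$-value $P(Z)=1-F(\|Z\|^2)$.

*Definition of the test statistics.* Put $\kappa=g/(1+g)$, so that $\mathbb E(\theta\mid Z)=\kappa Z$. For constants $\lambda\in(0,1)$ and $h>0$, define

$$
H(z,s)=\left(\frac{\|s\|}{\|s-\kappa z\|}\right)^{K-2},\qquad T(z,s)=\|z\|^2+\frac1h\log\{1-\lambda+\lambda H(z,s)\}.
$$

The ratio $H$ is large when the estimated treatment effects explain much of the discrepancy between the trial and the ED. It tends to one when that discrepancy is very large. Set

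$$
h_0=\frac{f(t)}{\alpha},\qquad h_1=\frac{f\{t/(1+g)\}}{(1+g)F\{t/(1+g)\}},
$$

and choose $h$ and $\lambda$ so that

- **(A1)** $h\ge\max(h_0,h_1)$;
- **(A2)** $(1-\lambda)^{-1/(2th)}\le1+(1-\lambda)^2/(3-2\lambda)$.

These conditions involve only $K$, $\alpha$ and $g$. They can always be met, because (A2) holds for small $\lambda$. We consider two tests,

$$
\phi_P=\mathbb I\big[P(Z)\le\alpha\{1-\lambda+\lambda H(Z,S)\}^{h_0/h}\big],\qquad \phi_T=\mathbb I\{T(Z,S)>t_\alpha(S)\},
$$

where $t_\alpha(s)$ is the $(1-\alpha)$-quantile of $T(\xi,s)$. All proofs are in the supplementary materials.

**Proposition 1.** *In model (1), let $K\ge3$ and $\pi=N(0,gI_K)$, and assume (A1) and (A2). Then both $\phi_P$ and $\phi_T$ strictly dominate the Wald test. The type I error rate of $\phi_T$ is exactly $\alpha$, conditionally on $S$.*

In common designs no tuning is needed.

**Corollary 1.** *In model (1), let $K\ge3$, $\pi=N(0,gI_K)$ and $\alpha\le0.05$. If the BEP of the Wald test is at most $1-\alpha$, then it is strictly dominated by the test that rejects when*

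$$
P(Z)\le\frac\alpha2\left\{1+\left(\frac{\|S\|}{\|S-\kappa Z\|}\right)^{K-2}\right\}.\tag{3}
$$

For example, take four subgroups and $\alpha=0.05$. If removing the estimated effects halves the discrepancy, the threshold in (3) is $0.125$. We note three further properties.

1. The threshold in (3) never falls below $\alpha/2$. At every parameter value, the power is thus at least that of the Wald test at level $\alpha/2$.

2. Both results remain true if the two vectors in $H$ are first projected on a fixed subspace of dimension $K'\ge3$, and the exponent is changed to $K'-2$. With four or more subgroups, the test can therefore be made insensitive to a common shift of all external means.

3. Some averaging over $\theta$ is necessary. Fix $p_E$, and let $\beta$ vary with $\theta$ so that $\hat\beta$ has mean zero. The likelihood ratio of the resulting $\pi$-mixture against $(\theta,\beta)=(0,0)$ is $m(Z)$. By uniqueness in the Neyman–Pearson lemma, a level-$\alpha$ test at least as powerful as $\phi_0$ at every $(\theta,\beta)$ equals $\phi_0$ almost surely.

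### 2.3 General Priors and One-sided Testing

We now allow any prior other than the point mass at zero, provided that all its moments are finite. It may be discrete, correlated, or restricted to positive effects. Let $d$ be the dimension of the affine hull of its support.

Let $M$ be the covariance matrix of the posterior mean $\mathbb E(\theta\mid Z)$ given $m(Z)=c$, and let $M^+$ be its pseudoinverse; Section SM4 gives a formula. For $a_0,a_1>0$, define

$$
v(s)=\frac{a_1M^+s}{a_0+s^\top M^+s},\qquad \phi_v=\mathbb I\big[m\{Z+v(S)\}>c\{v(S)\}\big],
$$

where $c(v)$ is the $(1-\alpha)$-quantile of $m(\xi+v)$.

**Proposition 2.** *Consider model (1) with a prior as above and any $\alpha\in(0,1)$.*

*(i) Suppose $d\le2$, and fix any $p_E$. If a test based on the trial and the ED has level $\alpha$ and BEP at least $\mathrm{BEP}(\phi_0)$ for every $\beta$, then it equals $\phi_0$ almost surely.*

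*(ii) Suppose that $d\ge4$, or that $d=3$ and one of the following holds:*

- *(a) the origin is in the relative interior of the convex hull of the support of $\pi$;*
- *(b) the coordinates of $\theta$ are independent under $\pi$.*

*Then $\phi_v$ strictly dominates $\phi_0$ for all sufficiently large $a_0$ and sufficiently small $a_1$.*

When $X_i$ indicates subgroups, $V$ is diagonal, and we obtain an exact threshold.

**Corollary 2.** *In model (1), let the $K$ subgroup effects have independent nondegenerate priors with finite moments of all orders. A test that strictly dominates $\phi_0$ exists if and only if $K\ge3$.*

*Negative treatment effects.* If $\pi$ is supported on $[0,\infty)^K$, then $m$ is nondecreasing in each coordinate. Given $S$, the rejection probability of $\phi_v$ is then at most $\alpha$ whenever all $\theta_k\le0$. With subgroup indicators, $\phi_v$ therefore has level $\alpha$ for the composite hypothesis that no subgroup benefits.

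*Unknown size of the effects.* Let $K\ge3$ and $0<R_1<R_2<\infty$. A single test of the form $\phi_v$ strictly dominates the Wald test for all uniform priors on spheres of radius $R\in[R_1,R_2]$ (Section SM4). Within this range, it suffices to average over the direction of the effect.

### 2.4 The Size of the Gain with Many Subgroups

Strict dominance would matter little if the gain were always negligible. We next measure it when $K\to\infty$ and $B\sim N(b,\sigma^2I_K)$, with $\sigma^2>0$ fixed. This covers equally sized subgroups, $1:r$ randomization of $n$ patients to the experimental and control arms, and $n_E$ external controls with unit-variance normal outcomes. In that case $\sigma^2=r(1+n/n_E)$.

We design the test with $g\sqrt{K/2}\to\delta_0$, so that the Wald test has limiting BEP $\Phi(\delta_0-z_\alpha)$. We assume

$$
\delta_0>\max\left\{\frac{\varphi(z_\alpha)}{\alpha},\ \frac{\varphi(z_\alpha-\delta_0)}{\Phi(z_\alpha-\delta_0)}\right\}.\tag{4}
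$$

For $\alpha=0.05$, this holds whenever that limiting BEP is at least $0.67$.

**Proposition 3.** *In this setting, assume (4) and take $h=\kappa/2$ and $\lambda=1-K^{-1/5}$.*

*(i) For all large $K$, $\phi_T$ strictly dominates the Wald test.*

*(ii) Suppose that $\|b\|^2/K\to\Delta\in[0,\infty]$, $\|\theta\|^2/\sqrt{2K}\to\delta<\infty$, and $\theta^\top b=o(\sqrt K+\|b\|)$. Then the power of $\phi_T$ tends to*

$$
\Phi\left\{\delta\Big(1+\frac2{\sigma^2+\Delta}\Big)^{1/2}-z_\alpha\right\}.\tag{5}
$$

*Its BEP tends to (5) with $\delta=\delta_0$.*

*(iii) Let $\theta\sim\pi$ and $b\sim N(0,\Delta I_K)$ independently, with $\Delta<\infty$ known. Among tests based on $(Z,S)$ with level $\alpha$ given $S$, the largest average power also tends to (5) with $\delta=\delta_0$.*

The optimal test in (iii) uses the statistic $\|Z+S/(\sigma^2+\Delta)\|^2$. For $\Delta=0$ this is the large-sample form of the ED-PT in Proposition SM1 of Ren et al. (2025). Thus $\phi_T$ asymptotically obtains the whole gain of that test when the ED are unbiased, and it adapts to the size of the bias otherwise. In contrast, at fixed $K$ and as $\|b\|\to\infty$, the test built for $\Delta=0$ becomes a one-sided test in the direction of $b$. Its BEP tends to $\Phi(-z_\alpha/\sqrt{1+g})$, which is below one half for $\alpha<1/2$.

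Since $\delta$ is proportional to $n$, the square root in (5) is an equivalent increase in trial size. With unbiased ED it equals $1.73$ for $r=1$ and $n_E\gg n$, which raises a limiting BEP of $0.80$ to $0.996$. It equals $2.08$ for $r=1/2$ and $n_E=5n$.

### 2.5 A Permutation Test for Binary and Other Outcomes

Consider a fixed number $K\ge3$ of subgroups. Subgroup $k$ has $n_{ak}$ patients in arm $a$, with $n_k=n_{0k}+n_{1k}$. Let $\bar Y_{ak}$ be the arm means, and let $\bar Y_k$ and $\hat\sigma_k^2$ be the sample mean and variance ignoring treatment. With $\hat s_k=\hat\sigma_k(n_{0k}^{-1}+n_{1k}^{-1})^{1/2}$, put

$$
\hat Z_k=\frac{\bar Y_{1k}-\bar Y_{0k}}{\hat s_k},\qquad \hat S_k=\frac{n_k}{n_{1k}}\,\frac{\bar Y_k-\hat\beta_{E,k}}{\hat s_k}.
$$

Set both to zero if $\hat s_k=0$, and set $H=1$ if $\hat S=0$. We permute treatment labels within subgroups, which leaves $\hat S$ unchanged. The test $\tilde\phi$ rejects if the proportion of permutations with $T(\hat Z,\hat S)$ at least as large as observed is at most $\alpha$.

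*Asymptotic analysis.* We make the following assumptions.

- **(B1)** Each $n_{ak}/n$ has a positive limit. Outcomes are independent, and identically distributed within each arm of each subgroup.
- **(B2)** For each fixed $\theta$ and all large $n$, the arm means are $\beta_k$ and $\beta_k+s_k\theta_k$, where $s_k=\sigma_k(n_{0k}^{-1}+n_{1k}^{-1})^{1/2}$. The variances in both arms tend to $\sigma_k^2>0$, and the fourth central moments are bounded in $n$.

Let $b_{n,k}=n_k(\beta_k-\hat\beta_{E,k})/(n_{1k}s_k)$. Write $\mathcal B(b)$ for the BEP of $\phi_T$ in (2) when $B\sim N\{b,\operatorname{diag}(\lim n_{0k}/n_{1k})\}$.

**Proposition 4.** *If the distribution of the trial data is invariant under permutations of the treatment labels, then $\tilde\phi$ has level $\alpha$ for every $n$ and every $p_E$. Under (A1), (A2), (B1) and (B2), with $\pi=N(0,gI_K)$,*

$$
\sup_{\hat\beta_E\in\mathbb R^K}\big|\mathrm{BEP}(\tilde\phi\mid\hat\beta_E)-\mathcal B(b_n)\big|\to0,
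$$

*and $\mathcal B(b)>\mathrm{BEP}(\phi_0)$ for every $b$.*

## 3 Discussion

Heterogeneous treatment effects change what can be asked of external controls. In the normal model with one or two subgroups, every test that gains expected power at some bias loses it at another. With three or more subgroups and the priors above, the quality of the ED affects the size of the gain but not its sign. As with Stein's estimator, any prespecified guess of $\beta$ gives the guarantee. The role of good ED is to make the gain large.

The guarantee has limits. It concerns a prespecified prior, and it does not cover a bias that is systematically related to the treatment effects. It is exact for normal outcomes with known variance, and asymptotic otherwise. We have quantified the gain only for many subgroups, and we report no simulations. Finally, Proposition 2 leaves some three-dimensional priors undecided. Its proof covers all of them except those whose posterior mean stays in a plane along the entire critical boundary of $\phi_0$.

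# Supplementary materials

## SM1 Proofs of Proposition 1 and Corollary 1

Write $\bar\lambda=1-\lambda$, $\nu=(K-2)/2\ge1/2$ and $\rho=2th$. The densities of $\chi^2_K$ and $\log\chi^2_K$ are log-concave, and hence so are their distribution and survival functions. Their tangent lines give

$$
1-F(x)\le\alpha e^{-h_0(x-t)},\qquad F\Big(\frac{ty^2}{1+g}\Big)\le F\Big(\frac t{1+g}\Big)y^{2th_1}\qquad(x\ge0,\ y>0).\tag{S.1}
$$

*Step 1: the level.* Fix $S=s\ne0$, and put $W(z)=\bar\lambda+\lambda H(z,s)$. This function is harmonic away from its pole $s/\kappa$, and $W(0)=1$. A $p$-value may always be divided by an independent nonnegative weight of mean at most one (Ignatiadis et al., 2024). Here the weight and the $p$-value are dependent, and we use harmonicity in place of independence.

The acceptance region of $\phi_P$ is $\Omega=\{z:P(z)>\alpha W(z)^{h_0/h}\}$. It is open and contains $0$. It is bounded because $W\ge\bar\lambda$. Its closure avoids the pole because $W^{h_0/h}<1/\alpha$ on $\Omega$.

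Run a Brownian motion from $0$, independent of $\xi$, and let $\zeta$ be its exit point from $\Omega$. Optional stopping gives $\mathbb EW(\zeta)=1$. Continuity gives $P(\zeta)=\alpha W(\zeta)^{h_0/h}$.

The motion first meets the sphere of radius $x$ at a uniformly distributed point. If that point is outside $\Omega$, then $\|\zeta\|\le x$. Hence $\Pr(\xi\notin\Omega\mid\|\xi\|=x)\le\Pr(\|\zeta\|\le x)$. Integrating over $x$ and using Jensen's inequality with $h_0/h\le1$,

$$
\Pr(\xi\notin\Omega)\le\Pr(\|\zeta\|\le\|\xi\|)=\mathbb EP(\zeta)=\alpha\,\mathbb E\{W(\zeta)^{h_0/h}\}\le\alpha .
$$

Thus $\phi_P$ has level $\alpha$ given $S$. The function $T(\cdot,s)$ is analytic and nonconstant away from the pole, so $T(\xi,s)$ has no atoms and $\phi_T$ has conditional size exactly $\alpha$.

By the first bound in (S.1), $T>t$ implies $\phi_P=1$. Therefore $\Pr\{T(\xi,s)>t\}\le\alpha$ and $t_\alpha(s)\le t$. Both tests thus reject on $\{T>t\}$. It remains to prove that, under the prior,

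$$
\Pr\{T(Z,S)\le t\}<F\{t/(1+g)\}=1-\mathrm{BEP}(\phi_0).\tag{S.2}
$$

*Step 2: an inequality along rays.*

**Lemma SM1.** *Assume (A2). Let $Q(y)=1+qy+\epsilon y^2$ be nonnegative for all $y$, with $\epsilon>0$. If $y>0$, $y\ne1$ and $\bar\lambda+\lambda Q(y)^\nu\le y^{-\rho}$, then*

$$
Q(1)^{-\nu}>1+\Big(\frac1\lambda+\frac{\nu\epsilon}\rho\Big)(y^\rho-1).
$$

*Proof.* Put $w=y^\rho$ and $D(x)=1+(1/\lambda+\nu x/\rho)(w-1)$. There is nothing to prove if $D(\epsilon)\le0$. Otherwise $D>0$ on $[0,\epsilon]$. Define

$$
H_1=\frac{w^{-1}-\bar\lambda}{\lambda}\ \ge\ Q(y)^\nu\ \ge\ 0,\qquad H_2=\frac1{D(0)}=\frac\lambda{w-\bar\lambda}.
$$

We first show that

$$
H_1^{1/\nu}-1\le y\,(H_2^{1/\nu}-1).\tag{S.3}
$$

Suppose $y>1$. Let $x=1-H_1\in(0,1]$. Then $w=(1-\lambda x)^{-1}$ and $1-H_2=x/(1+\bar\lambda x)$, so $0\le H_1<H_2<1$. Concavity of the power $1/(2\nu)\le1$ gives the first inequality in

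$$
\frac{1-H_1^{1/\nu}}{1-H_2^{1/\nu}}\ge\frac{1-H_1^2}{1-H_2^2}
=1+\bar\lambda x\,\frac{2(1-x)+\bar\lambda x(2-x)}{2(1-x)+(1+2\bar\lambda)x}
\ge1+\frac{\bar\lambda^2x}{1+2\bar\lambda}.
$$

Now $y=(1-\lambda x)^{-1/\rho}$ is convex in $x$. It equals the last expression at $x=0$, and by (A2) it does not exceed it at $x=1$. Hence the last expression is at least $y$, which proves (S.3).

Suppose $y<1$, and let $a=-\log w>0$. Since $e^a=\bar\lambda+\lambda H_1\ge H_1^\lambda$, we have $\log H_1\le a/\lambda$. Condition (A2) implies

$$
\frac\lambda\rho\le\frac{-\log\bar\lambda}\rho\le\frac{\bar\lambda^2}{1+2\bar\lambda}\le\frac{\bar\lambda}2 .
$$

For $0\le x\le a$ we have $0<1-\bar\lambda e^x\le\lambda-\bar\lambda x\le\lambda e^{-\bar\lambda x/\lambda}$. Jensen's inequality then yields

$$
\log H_2=\int_0^a\frac{dx}{1-\bar\lambda e^x}\ge\frac a\lambda e^{\bar\lambda a/(2\lambda)}\ge\frac a\lambda e^{a/\rho}=\frac a{\lambda y}.
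$$

Thus $H_1^{1/\nu}\le(H_2^{1/\nu})^y$, and Bernoulli's inequality gives (S.3).

Next let $R(x)=D(x)^{-1/\nu}$ on $[0,\epsilon]$. If $w>1$ then $D\ge w$, and if $w<1$ then $0<D\le w$. In both cases

$$
R'(x)=\frac{1-w}\rho D(x)^{-1-1/\nu}\ge\frac{w^{-1}-1}\rho\ge-\log y>1-y.
$$

Since $Q$ is quadratic and $R(0)=H_2^{1/\nu}$, (S.3) gives

$$
Q(1)=1+\frac{Q(y)-1}y+\epsilon(1-y)\le R(0)+\epsilon(1-y)<R(\epsilon).\qquad\square
$$

*Step 3: the power.* Under the prior, $Z\sim N\{0,(1+g)I_K\}$ and $\theta-\kappa Z$ is independent of $Z$. By (2), $U=S-\kappa Z$ is independent of $Z$, whatever the distribution of $B$. Condition on $U=u\ne0$.

Write $z=y\sqrt t\,\omega$ with $\|\omega\|=1$. Then $H(z,u+\kappa z)=Q_\omega(y)^\nu$, where

$$
Q_\omega(y)=\|u+\kappa y\sqrt t\,\omega\|^2/\|u\|^2 .
$$

This quadratic has leading coefficient $\epsilon=\kappa^2t/\|u\|^2$, which does not depend on $\omega$.

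Along the ray, $T(z,u+\kappa z)$ is continuous, starts at zero and tends to infinity. Let $y_\omega\in(0,\infty)$ be the largest $y$ at which it is at most $t$. At that point $T=t$, so

$$
\bar\lambda+\lambda Q_\omega(y_\omega)^\nu=e^{-th(y_\omega^2-1)}\le y_\omega^{-\rho}.
$$

The case $y_\omega=1$ requires $Q_\omega(1)=1$, which holds only on a null set of directions. Lemma SM1 therefore applies for almost every $\omega$.

For uniform $\omega$, Newton's formula for the potential of a sphere gives

$$
\mathbb E\,Q_\omega(1)^{-\nu}=\|u\|^{K-2}\max(\|u\|,\kappa\sqrt t)^{2-K}\le1.
$$

Averaging the conclusion of the lemma shows that $\mathbb E\,y_\omega^\rho<1$. The length and direction of $Z$ are independent. By (S.1), and Jensen's inequality with $h_1\le h$,

$$
\Pr(T\le t\mid U=u)\le\mathbb E\,F\Big(\frac{ty_\omega^2}{1+g}\Big)\le F\Big(\frac t{1+g}\Big)(\mathbb E\,y_\omega^\rho)^{h_1/h}<F\Big(\frac t{1+g}\Big).
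$$

This proves (S.2) and Proposition 1. $\square$

*Projections.* Suppose $H$ uses an orthogonal projection $\Pi$ of rank $K'\ge3$. Then $W$ is harmonic off an affine subspace, which the closure of $\Omega$ avoids, so Step 1 is unchanged. In Step 3, take $\nu=(K'-2)/2$ and condition also on $\|\Pi\omega\|$. This fixes $\epsilon$ and leaves the direction of $\Pi\omega$ uniform, so again $\mathbb E\,y_\omega^\rho<1$.

*Proof of Corollary 1.* We check that $h=h_0$ and $\lambda=1/2$ satisfy (A1) and (A2). Taking $x=0$ in (S.1) gives $th_0\ge\log(1/\alpha)\ge\log20$. Hence $2^{1/(2th_0)}<1.123<9/8$, which is (A2).

For (A1), let $k(w)=e^wf(e^w)$ be the density of $\log\chi^2_K$, so that $(\log k)'(w)=(K-e^w)/2$. For $0<y<\max k$, let $x_-(y)<K<x_+(y)$ solve $k(\log x)=y$. Then

$$
K=\frac{x_+-x_-}{\log x_+-\log x_-}\le\frac{x_++x_-}2,
$$

that is, $K-x_-\le x_+-K$. Changing variables in the two tails,

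$$
F\{x_-(y)\}=\int_0^y\frac{2\,dy'}{K-x_-(y')}\ge\int_0^y\frac{2\,dy'}{x_+(y')-K}=1-F\{x_+(y)\}.
$$

Since $t>K$ for $\alpha\le0.05$, we may choose $y$ with $x_+(y)=t$. The lower $\alpha$-quantile $x_\alpha$ then satisfies $x_\alpha\le x_-(y)$, so $x_\alpha f(x_\alpha)\le tf(t)$.

By assumption $t/(1+g)\ge x_\alpha$. The function $xf(x)/F(x)$ is nonincreasing by log-concavity. Therefore $th_1\le x_\alpha f(x_\alpha)/\alpha\le th_0$. $\square$

## SM2 Two Lemmas for General Priors

In Sections SM2–SM4, $C$ denotes a constant that may depend on $\pi$, $\alpha$ and the design. We write $\mathrm{poly}(x)$ for a bound of the form $C(1+\|x\|)^C$.

Let $L=\log m$, $l_0=\log c$ and $\Gamma=\{z:L(z)=l_0\}$. The function $L$ is convex, analytic and nonconstant, so its level sets are null. Its gradient is the posterior mean. Since $\alpha<1$, there is a point $z_0$ with $L(z_0)<l_0$. Thus $\Gamma$ is a smooth convex hypersurface on which $\nabla L\ne0$.

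**Lemma SM2.** *Every derivative of $L$ is bounded by $\mathrm{poly}(z)$. For $l$ near $l_0$, the function $\Psi(l,\mu)=\Pr\{L(\mu+\xi)\le l\}$ is smooth, and each of its derivatives is bounded by $\mathrm{poly}(\mu)$, uniformly in $l$.*

*Proof.* We have

$$
\mathbb E\big(e^{\|\theta-z\|^2/2}\mid Z=z\big)=\Big\{\int e^{-\|\theta-z\|^2/2}\pi(d\theta)\Big\}^{-1}\le Ce^{\|z\|^2}.
$$

By Markov's inequality, each posterior moment is bounded by $\mathrm{poly}(z)$. The derivatives of $L$ are posterior cumulants, which proves the first claim.

Let $3\eta=l_0-L(z_0)$. Choose a smooth function $\chi$ equal to one on $[l_0-\eta,l_0+\eta]$ and supported in $[l_0-2\eta,l_0+2\eta]$. Define the vector field

$$
\mathbf e(z)=\frac{\chi\{L(z)\}\,(z-z_0)}{(z-z_0)^\top\nabla L(z)},
$$

with value zero where $\chi\{L(z)\}=0$. By convexity, the denominator is at least $L(z)-L(z_0)\ge\eta$ on the support. So $\mathbf e$ is smooth with polynomially bounded derivatives, and $\mathbf e^\top\nabla L=1$ when $|L-l_0|\le\eta$.

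For a Schwartz function $u$ and $|l-l_0|<\eta$, the coarea formula and the divergence theorem give

$$
\frac d{dl}\int_{L\le l}u=\int_{L=l}\frac u{\|\nabla L\|}=\int_{L\le l}\operatorname{div}(u\mathbf e).\tag{S.4}
$$

Apply (S.4) repeatedly to $u=\varphi(\cdot-\mu)$ and its derivatives in $\mu$. Each resulting integrand is bounded by $\mathrm{poly}(z)\,\mathrm{poly}(\mu)\,\varphi(z-\mu)$, which proves the second claim. $\square$

**Lemma SM3.** *Under the conditions of Proposition 2(ii), the set $\nabla L(\Gamma)$ has affine dimension at least three.*

*Proof.* We first show that

$$
w^\top\nabla L\ge0\text{ on }\Gamma\quad\Longrightarrow\quad w^\top\theta\ge0\quad\pi\text{-almost surely}.\tag{S.5}
$$

The convex set $\{L\le l_0\}$ is the intersection of its supporting half-spaces. Under the hypothesis, it therefore contains $z_0-xw$ for all $x\ge0$. But $m(z_0-xw)\to\infty$ if $\pi(w^\top\theta<0)>0$. This proves (S.5).

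Let $\mathcal V$ be the linear span of the support of $\pi$; it contains $\nabla L(\Gamma)$. Applying (S.5) to $w$ and $-w$ shows that $\nabla L(\Gamma)$ spans $\mathcal V$. Its affine dimension is thus at least $\dim\mathcal V-1\ge d-1$. The lemma can fail only if $d=\dim\mathcal V=3$ and some $w\in\mathcal V$ satisfies $w^\top\nabla L=1$ on $\Gamma$.

Under (a), (S.5) would then force $w^\top\theta=0$ almost surely. This is impossible for a nonzero $w\in\mathcal V$.

Under (b), exactly three coordinates are nondegenerate. The others vanish, because $\dim\mathcal V=3$, and we drop them. Then $L(z)=\sum_{k=1}^3L_k(z_k)$ with $L_k''>0$. Since $w^\top\nabla L$ is constant on $\Gamma$, its gradient is normal to $\Gamma$. Hence there is a scalar $\tau(z)$ such that

$$
w_kL_k''(z_k)=\tau(z)L_k'(z_k)\qquad(k=1,2,3;\ z\in\Gamma).
$$

Each $L_k'$ has at most one zero, and the strictly convex surface $\Gamma$ is not covered by three planes. Choose a point of $\Gamma$ where no $L_k'$ vanishes. Near it, $(z_1,z_2)$ are free coordinates on $\Gamma$. There $\tau$ is a function of $z_1$ alone and also of $z_2$ alone, so it is constant.

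This constant is nonzero because $w\ne0$, and so $w_1\ne0$. Thus $L_1'(x)$ is a nonzero multiple of $e^{\tau x/w_1}$ on an interval, and by analyticity on all of $\mathbb R$. This contradicts the polynomial bound in Lemma SM2. $\square$

## SM3 Proof of Proposition 2(i)

*Step 1: reduction to a planar nuisance parameter.* Average the test over the ED, and condition on the sufficient statistic $(Z,V^{1/2}G_0\hat\beta)$. The second component is independent of $Z$ and has distribution $N(b+\theta,\Sigma)$. Here $\Sigma$ is nonsingular and $b=V^{1/2}G_0\beta$ ranges over $\mathbb R^K$.

Fix $\theta_0$ in the support of $\pi$. After an invertible linear map, this component has identity covariance, and $\theta-\theta_0$ shifts only its first $d$ coordinates. Under each hypothesis, keep only those $b$ for which the other coordinates have mean zero, and integrate these coordinates out. If $d<2$, append $2-d$ independent normal coordinates with free means, which the test ignores.

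We obtain a test $\phi(z,s)$ with $s\in\mathbb R^2$. Its second argument is $N(b,I_2)$ under the null and $N(b+\vartheta,I_2)$ under the alternative, where $\vartheta$ is a function of $\theta$ with $\|\vartheta\|\le C(1+\|\theta\|)$. The assumed inequalities for level and BEP hold for all $b\in\mathbb R^2$.

It suffices to prove that $\phi(z,s)=\phi_0(z)$ almost everywhere. Indeed, $\phi_0$ takes only the values zero and one, so the test before averaging must then equal $\phi_0$ as well.

*Step 2: slowly varying weights.* For $0<\varepsilon\le1/2$ and $R=\varepsilon^{-1/(2\varepsilon)}$, set

$$
k(b)=(1+\|b\|^2)^{-\varepsilon}\Big(1+\frac{\|b\|^2}{R^2}\Big)^{-2},\qquad G(b)=\frac{2\varepsilon}{(1+\|b\|^2)^{1/2}}+\frac4{(R^2+\|b\|^2)^{1/2}}.
$$

Then $k$ is integrable, $\|\nabla k\|\le kG$, and $k\to1$ pointwise as $\varepsilon\to0$. In two dimensions,

$$
\int kG^2\le8\varepsilon^2\int(1+\|b\|^2)^{-1-\varepsilon}db+32R^{-2\varepsilon}\int\frac{\|x\|^{-2\varepsilon}}{(1+\|x\|^2)^3}\,dx\le C\varepsilon.\tag{S.6}
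$$

Also $k(b+x)\le(1+\|x\|)^5k(b)$ and $G(b+x)\le(1+\|x\|)G(b)$. Consequently, uniformly in $\varepsilon$, the convolution $\bar k=k*\varphi$ satisfies

$$
\bar k\ge k/C,\qquad|\bar k(s-\vartheta)-\bar k(s)|\le Cq(\theta)k(s)G(s),\qquad q(\theta)=(1+\|\theta\|)^7.\tag{S.7}
$$

*Step 3: comparison with $\phi_0$.* Let $\mathbb E$ refer to $\theta\sim\pi$ and $Z\sim N(\theta,I_K)$, and put $D_s=\phi(Z,s)-\phi_0(Z)$. Integrating the two assumed inequalities against $k(b)$ gives

$$
\int\mathbb E\{D_s\bar k(s-\vartheta)\}\,ds\ge0,\qquad\int\mathbb E\{D_s/m(Z)\}\,\bar k(s)\,ds\le0.
$$

Let $J=|1-c/m(Z)|$ and $\ell(s)=\mathbb E(|D_s|J)\le1+c$. By the definition of $\phi_0$, we have $D_s\{1-c/m(Z)\}=-|D_s|J$. Subtracting $c$ times the second inequality from the first and using (S.7),

$$
\int k\ell\le C\int k(s)G(s)\,\mathbb E\{|D_s|q(\theta)\}\,ds.\tag{S.8}
$$

Lemma SM2 gives $\Pr(J\le x\mid\theta)\le x\,\mathrm{poly}(\theta)$ for small $x$, and hence for all $x>0$. As $\pi$ has finite moments, for every $x>0$,

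$$
\mathbb E(|D_s|q)\le\mathbb E\{q\,\mathbb I(J\le xq)\}+\ell(s)/x\le Cx+\ell(s)/x.
$$

Optimizing over $x$ yields $\mathbb E(|D_s|q)\le C\ell(s)^{1/2}$. By (S.8), the Cauchy–Schwarz inequality and (S.6),

$$
\int k\ell\le C\int kG^2\le C\varepsilon .
$$

Letting $\varepsilon\to0$, Fatou's lemma shows that $\ell=0$ almost everywhere. Since $J>0$ almost surely, $\phi=\phi_0$ almost everywhere. $\square$

## SM4 Proof of Proposition 2(ii)

By construction, $\phi_v$ has size $\alpha$ given $S$.

Let $\mu_\Gamma$ be the measure on $\Gamma$ with density $\varphi/\|\nabla L\|$ relative to surface area. It has finite moments, because $\Gamma$ is convex and $1/\|\nabla L(z)\|\le C\|z-z_0\|$ on $\Gamma$. Let $\bar\theta$ and $M$ be the mean and covariance of $\nabla L$ under the normalization of $\mu_\Gamma$. By Lemma SM3, $\operatorname{rank}M\ge3$.

By (S.4) and the divergence theorem,

$$
\partial_l\Psi(l_0,\theta)=\int_\Gamma\frac{\varphi(z-\theta)}{\varphi(z)}\,d\mu_\Gamma,\qquad
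\nabla_\mu\Psi(l_0,\theta)=-\int_\Gamma\nabla L(z)\frac{\varphi(z-\theta)}{\varphi(z)}\,d\mu_\Gamma .
$$

The function $l(v)=\log c(v)$ solves $\Psi\{l(v),v\}=1-\alpha$. By the implicit function theorem it is smooth near zero, with $\nabla l(0)=\bar\theta$.

With a fixed shift $v$, the power at $\theta$ is $\mathrm{pow}(v,\theta)=1-\Psi\{l(v),v+\theta\}$. For small $v$, Lemma SM2 gives

$$
|\mathrm{pow}(v,\theta)-\mathrm{pow}(0,\theta)-v^\top\psi(\theta)|\le\|v\|^2\,\mathrm{poly}(\theta),\tag{S.9}
$$

where

$$
\psi(\theta)=\int_\Gamma\{\nabla L(z)-\bar\theta\}\frac{\varphi(z-\theta)}{\varphi(z)}\,d\mu_\Gamma,\qquad\|\psi(\theta)\|\le\mathrm{poly}(\theta).
$$

On $\Gamma$ we have $m=c$ and $\nabla m=c\nabla L$. With $c_1=c\,\mu_\Gamma(\Gamma)>0$, Fubini's theorem gives

$$
\int\psi\,d\pi=0,\qquad\int\psi(\theta)\theta^\top\pi(d\theta)=c_1M.\tag{S.10}
$$

Take $a_0\ge1$ and write $\langle s\rangle=(a_0+s^\top M^+s)^{1/2}$. With constants independent of $a_0$ and $a_1$,

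$$
\|v(s)\|\le\frac{Ca_1}{\langle s\rangle},\qquad\|D^2v(s)\|\le\frac{Ca_1}{\langle s\rangle^3},\qquad\langle b\rangle\le C(1+\|x\|)\langle b+x\rangle .
$$

Direct differentiation also gives

$$
\operatorname{tr}\{Dv(b)M\}=\frac{a_1\operatorname{rank}M}{\langle b\rangle^2}-\frac{2a_1b^\top M^+b}{\langle b\rangle^4}\ge\frac{a_1}{\langle b\rangle^2}.
$$

Condition on $B=b$ in (2), so that the shift is $v(b+\theta)$. For small $a_1$, (S.9) applies at every $b$ and $\theta$. The bounds above show that

$$
\|v(b+\theta)-v(b)-Dv(b)\theta\|\le\frac{a_1\mathrm{poly}(\theta)}{\langle b\rangle^3},\qquad\|v(b+\theta)\|^2\le\frac{a_1^2\,\mathrm{poly}(\theta)}{\langle b\rangle^2}.
$$

Integrating (S.9) over $\pi$ and using (S.10),

$$
\int\big[\mathrm{pow}\{v(b+\theta),\theta\}-\mathrm{pow}(0,\theta)\big]\pi(d\theta)\ge\frac{a_1}{\langle b\rangle^2}\big(c_1-Ca_0^{-1/2}-Ca_1\big).
$$

For large $a_0$ and small $a_1$, this is positive for every $b$. Averaging over $B$ completes the proof. $\square$

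*Uniform priors on spheres.* For these priors $m$ increases with $\|z\|$, so $\mathrm{pow}(v,\theta)$ and $\psi$ do not depend on the radius $R$. The matrix in (S.10) is $c_RI_K$, with $c_R$ positive and continuous in $R$. Take $v(s)=a_1s/(a_0+\|s\|^2)$. The last display then holds with $\min_{R_1\le R\le R_2}c_R$ in place of $c_1$, and with constants uniform over this range.

## SM5 Proof of Proposition 3

*(i)* We have $(t-K)/\sqrt{2K}\to z_\alpha$ and $\{t/(1+g)-K\}/\sqrt{2K}\to z_\alpha-\delta_0$. By the local central limit theorem, $\sqrt{2K}h_0$ and $\sqrt{2K}h_1$ tend to the two terms in the maximum in (4). Since $\sqrt{2K}h\to\delta_0$, (A1) holds for large $K$.

In (A2), the logarithm of the left side is $O(K^{-1/2}\log K)$, while that of the right side is asymptotic to $K^{-2/5}$. So (A2) also holds for large $K$, and Proposition 1 applies.

*(ii)* Let $\tau^2=\sigma^2+\Delta$, with $1/\tau=0$ if $\Delta=\infty$. In probability, $\|S\|^2/K\to\tau^2$ and $\theta^\top S/\|S\|\to\sqrt2\,\delta/\tau$. Define

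$$
N_1=\frac{\|Z\|^2-K}{\sqrt{2K}},\qquad N_2=\frac{Z^\top S}{\|S\|}.
$$

For fixed $\theta$, the vectors $Z$ and $S$ are independent. Given $S$, rotate so that $S$ lies on the first axis. Then $(N_1,N_2)$ converges to a pair of independent unit-variance normal variables with means $(\delta,\sqrt2\,\delta/\tau)$. In the reference distribution that defines $t_\alpha(S)$, where $\xi$ replaces $Z$, the means are zero.

Under either distribution,

$$
\log H=-\frac{K-2}2\log\Big(1-\frac{2\kappa N_2}{\|S\|}+\frac{\kappa^2\|Z\|^2}{\|S\|^2}\Big)=\frac{\sqrt2\,\delta_0}\tau N_2-\frac{\delta_0^2}{\tau^2}+o_p(1).
$$

Since $\lambda\to1$,

$$
h(T-K)=\delta_0\big(N_1+\sqrt2N_2/\tau\big)-\delta_0^2/\tau^2+o_p(1).
$$

The variable $N_1+\sqrt2N_2/\tau$ has limiting variance $1+2/\tau^2$. Its limiting mean is zero in the reference distribution and $\delta(1+2/\tau^2)$ under the alternative. This gives (5).

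When $\theta\sim\pi$, we have $\|\theta\|^2/\sqrt{2K}\to\delta_0$ in probability and $\theta^\top b=O_p(\sqrt g\,\|b\|)$. Bounded convergence gives the limit of the BEP.

*(iii)* Given $S$, the alternative distribution of $Z$ is normal with mean $gS/(g+\tau^2)$ and covariance $\{1+g\tau^2/(g+\tau^2)\}I_K$. The conditional Neyman–Pearson test therefore rejects for large $\|Z\|^2+2Z^\top S/\tau^2$. After subtracting $K$ and dividing by $\sqrt{2K}$, this statistic is $N_1+\sqrt2N_2/\tau+o_p(1)$. The calculation in (ii) gives its limiting average power. $\square$

## SM6 Proof of Proposition 4

Given the ED and the subgroup labels, the null distribution is invariant under the group of within-subgroup permutations. The usual permutation argument gives the level.

For the power, take any sequence of values of $\hat\beta_E$. By passing to a subsequence, assume that $b_n\to b$ or that $\|b_n\|\to\infty$. Fix $\theta$.

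The moment conditions give $\hat s_k/s_k\to1$ in probability, and Lyapunov's theorem applies to the arm means. If $b_n\to b$, then $(\hat Z,\hat S)$ converges in distribution to $(Z,S)$ in (2), with $B$ as in the definition of $\mathcal B(b)$. If $\|b_n\|\to\infty$, then $\hat Z$ converges to $Z$ and $\|\hat S\|\to\infty$ in probability.

We use the finite population central limit theorem (Li and Ding, 2017, Theorem 1). It implies that the standardized mean of a simple random sample from values $y_i$ is asymptotically standard normal if the sampling fraction has a limit in $(0,1)$ and

$$
\max_i(y_i-\bar y)^2\Big/\sum_i(y_i-\bar y)^2\to0 .
$$

By (B2), this ratio tends to zero in probability in each subgroup. Subgroups are permuted independently, so the permutation distribution of $\hat Z$ converges weakly to $N(0,I_K)$ in probability.

For $s\ne0$, the statistic $T$ is continuous away from its pole and $T(\xi,s)$ has no atoms. As $\|s\|\to\infty$, $T(z,s)\to\|z\|^2$ locally uniformly in $z$. By the continuous mapping theorem, the permutation $p$-value converges in distribution to the conditional $p$-value of $\phi_T$ in the first case, and to $P(Z)$ in the second. Neither limit has atoms, so the rejection probabilities converge.

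Integrating over $\theta$, the BEP of $\tilde\phi$ tends to $\mathcal B(b)$ in the first case and to $\mathrm{BEP}(\phi_0)$ in the second. The same argument with exactly normal variables gives the same limits for $\mathcal B(b_n)$. This proves uniform convergence.

Finally, Step 3 of Section SM1 holds for every distribution of $B$, so $\mathcal B(b)>\mathrm{BEP}(\phi_0)$ for all $b$. $\square$
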